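# The Price of Dropping Independence in Single-Copy Quantum Tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** Christandl and Renner showed that measurements on $n$ randomly chosen quantum systems allow reliable predictions about $k$ others, however the systems are correlated. For systems of dimension $d$, their argument multiplies the failure probability by a factor of order $(n+k)^{d^2-1}$. We determine how far this factor can be reduced for non-adaptive single-copy measurements, at fixed $d$ and up to logarithms. It can be replaced by $\nu\,(1+k/n)^{d^2-1}$, where $\nu$ counts the states between which the measurement preserves coherence. This is optimal for every such measurement if $k\ge n$ and the predictions may concern purifying systems. It is also optimal if $k\le n$ and the number of different settings and outcomes is bounded. The number $\nu$ is at most of order $n^{(d-1)/2}$, the value for a classical readout. It stays bounded for every fixed tomographically complete measurement. For a fixed qubit measurement its order is $1$, $n^{1/4}$ or $n^{1/2}$.

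---

Correlations can turn a rare event into a certain one. If $2n$ classical bits are independent and identically distributed (i.i.d.), the probability that exactly half of them equal one is at most $1/\sqrt{\pi n}$, whatever their bias. Someone who has read $n$ of the bits may therefore predict that the others will not balance the count. A source that emits random balanced strings refutes this prediction every time. In classical statistics, giving up independence thus multiplies some failure probabilities by $\sqrt n$.

One would expect qubits to be worse, since they can also be entangled. We show that they are better behaved if the sample is measured along all three axes. The amplification is then bounded at any fixed confidence level, however large $n$ is.

The setting is due to Christandl and Renner [1]. They use the de Finetti reduction of [2] to pass from i.i.d. sources to arbitrary ones, at the cost of a polynomial factor that is the same for all measurements. Later reductions exploit constraints or symmetries of the source and retain such a factor [3, 4]. De Finetti theorems describe marginals or approximations of symmetric states [5–7]. They allow i.i.d. algorithms to be run on correlated systems if most systems are set aside [8]. For particular estimators there are also direct analyses without independence [9].

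The closest precedents are classical. Tang and Polyanskiy [10] and Han and Niles-Weed [11] showed that sufficiently noisy observations of an exchangeable sequence are within bounded divergence of an i.i.d. mixture. In our setting no noise is added, the measurements may be projective, the source may be entangled, and the unmeasured systems may be tested jointly.

We first describe the scenario and associate an integer $\nu$ with the measurement. We then bound the failure probability in terms of $\nu$ (Theorem 1) and construct sources and tests that attain the bound (Theorem 2). Finally we evaluate $\nu$ (Theorem 3) and treat tomographically complete measurements explicitly (Corollary 1).

*General Scenario.*—Consider $N=n+k$ systems with Hilbert space $\mathcal H=\mathbb C^d$, where $n\ge1$ and $d\ge 2$. Set
$$D=d^2-1,\qquad c_N=\binom{N+D}{D}.$$
After a random permutation, the joint state has a purification in $\mathrm{Sym}^N(\mathcal H\otimes\mathcal K)$, where $\mathcal K\cong\mathcal H$ (see [1]). We call a unit vector of this space a *source*. The i.i.d. sources are the vectors $\phi^{\otimes N}$.

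System $i\le n$ is measured with a finite POVM $\{E^{(i)}_{x_i}\}$ chosen in advance. The outcome sequence $x$ has the effect $B_x=\bigotimes_iE^{(i)}_{x_i}$. The operators $E^{(i)}_{x_i}/n$ together form the *pooled POVM*, denoted by $\{E_y\}$. Identities on $\mathcal K$ are suppressed.

Following [1], a prediction is a test on the remaining $k$ systems. Its failure element $0\le T_x\le \mathbf 1$ may depend on $x$. We call the tests *ordinary* if they act on $\mathcal H^{\otimes k}$, and *extended* if they may act on $(\mathcal H\otimes\mathcal K)^{\otimes k}$. Theorem 1 of [1] is proved for both kinds. With $\Phi=\sum_xB_x\otimes T_x$, the worst-case failure probabilities over i.i.d. sources and over all sources are
$$\varepsilon_{\rm iid}=\max_\phi\langle\phi^{\otimes N}|\Phi|\phi^{\otimes N}\rangle,\qquad \varepsilon_{\rm all}=\max_{\Psi}\langle\Psi|\Phi|\Psi\rangle .$$
The argument of [1] gives
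$$\varepsilon_{\rm all}\le c_N\,\varepsilon_{\rm iid}.\tag{1}$$
We ask what can replace $c_N$ for a given measurement. Below, $C$ and $c$ are positive constants that depend only on $d$, unless stated otherwise.

*Reliable Predictions.*—For pure states $\phi,\psi$ on $\mathcal H\otimes\mathcal K$, let $P(\phi,\psi)=\sqrt{1-|\langle\phi|\psi\rangle|^2}$ be the purified distance. Define
$$G_i(\phi,\psi)=\sum_{x_i}|\langle\phi|E^{(i)}_{x_i}|\psi\rangle|,\qquad \Delta(\phi,\psi)=\sum_{i=1}^n\big(1-G_i(\phi,\psi)\big).$$
With $n$ copies one can resolve distances $P$ of order $1/\sqrt n$. The quantity $\Delta$ describes how well the two states can still be distinguished after the measurement, given the outcomes and the measured systems.

The *coherence number* $\nu\geq 1$ of the measurement is the largest size of a set of pure states in which any two distinct members satisfy
$$P(\phi,\psi)>1/\sqrt n\qquad\text{and}\qquad\Delta(\phi,\psi)\le1 .$$
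Such states are resolvable in principle, but their superpositions survive the measurement.

**Theorem 1 (Reliable Predictions from $\nu$).** *If $\varepsilon_{\rm iid}\le\varepsilon$ with $0<\varepsilon\le1$, then*
$$\varepsilon_{\rm all}\le C\,\nu\,(N/n)^{a}\;\varepsilon\,\big(\ln\tfrac e\varepsilon\big)^{d^4+d^2},$$
*where $a=D$ for extended tests and $a=D/2$ for ordinary tests.*

The proof expands the source in i.i.d. vectors. Two terms of the expansion interfere appreciably only if $\Delta$ is small, and $\nu$ limits the number of such terms. The next theorem shows that this interference can be made constructive.

**Theorem 2 (Optimality).**

*(a) Let $k\ge n$. For every measurement as above there are extended tests with $\varepsilon_{\rm all}\ge0.99$ and*
$$\langle\phi^{\otimes k}|T_x|\phi^{\otimes k}\rangle\le\frac{C}{\nu\,(N/n)^D}\qquad\text{for all }x\text{ and }\phi .$$

*(b) Let $0\le k\le n$, and suppose that the distinct POVMs used have $r$ outcomes in total. Then there are ordinary tests with*
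$$\varepsilon_{\rm all}\ge c_{d,r}\,\nu\,\varepsilon_{\rm iid},\qquad \varepsilon_{\rm iid}\ge c_{d,r}(N+1)^{-2r},$$
*where $c_{d,r}>0$ depends only on $d$ and $r$.*

*(c) Let $k\ge n$. There is an ordinary test, independent of $x$, with $\varepsilon_{\rm all}\ge0.99$ and $\varepsilon_{\rm iid}\le C(n/N)^{D/2}$.*

Parts (a) and (b) match Theorem 1 up to powers of $\ln N$. So does part (c) when $\nu$ is bounded. The bound in (a) holds for each outcome and each state. It therefore also limits the criterion of [1, Theorem 1], which averages over $\phi$, whichever distribution is used in that average.

*Coherence Numbers.*—Let $\alpha$ be the largest number such that
$$\sum_y|\mathrm{tr}[E_yX]|\ge\alpha\|X\|_1\qquad\text{for all Hermitian }X\text{ on }\mathcal H. \tag{2}$$
The left side is the measurement norm of [12], which is also used in [1]. The measurement is tomographically complete exactly when $\alpha>0$. If fixed settings are used in fixed proportions, $\alpha$ does not depend on $n$.

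**Theorem 3 (Values of $\nu$).**

*(a) Always $\nu\le Cn^{(d-1)/2}$. Measuring all systems in the same orthonormal basis gives $\nu\ge cn^{(d-1)/2}$.*

*(b) If $\alpha>0$, then $\nu\le(1+4d/\alpha)^{2D}$.*

*(c) Let $d=2$, and apply one fixed POVM to all $n$ systems. If it has an element of rank two, then $\nu=\Theta(1)$. Otherwise $\nu$ is $\Theta(n^{1/2})$, $\Theta(n^{1/4})$ or $\Theta(1)$, according to whether the Bloch vectors of its elements span one, two or three dimensions. The constants depend on the POVM.*

The function $\Delta$ depends only on the pooled POVM and is unchanged when proportional elements are merged. Hence (c) also covers settings used in fixed proportions. For qubits with $k=n$, where (1) gives a factor of order $n^3$, we obtain the following.

| Axes measured, in equal proportions | Optimal factor, up to logarithms |
|---|---|
| $z$ | $n^{1/2}$ |
| $y,z$ (the example in Fig. 2 of [1]) | $n^{1/4}$ |
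| $x,y,z$ | $1$ |

In the complete case the constants can be made explicit, and adaptivity can be allowed.

**Corollary 1 (Complete Measurements).** *Let each POVM depend arbitrarily on the earlier outcomes, and suppose that (2) holds with the same $\alpha>0$ along every outcome sequence. If $\varepsilon_{\rm iid}\le\varepsilon$ with $0<\varepsilon\le1$, then, even for extended tests,*
$$\varepsilon_{\rm all}\le d^2\left[\frac{4d^2}{\alpha^2}\Big(1+\frac kn\Big)\Big(\ln\frac1\varepsilon+D\Big)\right]^{D}\varepsilon .$$

For example, take any confidence regions $\Gamma_x$ of level $1-\varepsilon/2$ derived under the i.i.d. assumption. Take any tests with $\mathrm{tr}[T_x\sigma^{\otimes k}]\le\varepsilon/2$ for all $\sigma\in\Gamma_x$. Then $\varepsilon_{\rm iid}\le\varepsilon$. For $k\le n$, the corollary bounds the failure probability for every source by a function of $\varepsilon$, $\alpha$ and $d$ alone, which tends to zero with $\varepsilon$. Neither the experiment nor the regions need to be modified.

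*Conclusion.*—For single-copy measurements, the polynomial factor of [1] pays for coherence that the measurement fails to destroy, and for the size of the unmeasured part relative to the sample. The first contribution is largest for a classical readout and bounded for a fixed complete measurement.

We have not optimized the dependence on $d$ or the powers of the logarithm, although some logarithm is necessary (Section 3 below). For ordinary tests with $k\gg n$ and unbounded $\nu$, we do not know whether Theorem 1 is tight.

## References

[1] M. Christandl and R. Renner, Phys. Rev. Lett. **109**, 120403 (2012), arXiv:1108.5329.
[2] M. Christandl, R. König and R. Renner, Phys. Rev. Lett. **102**, 020504 (2009); M. Hayashi, Commun. Math. Phys. **293**, 171 (2010).
[3] C. Lancien and A. Winter, arXiv:1605.09013.
[4] S. Nahar, D. Tupkary, Y. Zhao, N. Lütkenhaus and E. Y.-Z. Tan, PRX Quantum **5**, 040315 (2024).
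[5] R. König and R. Renner, arXiv:quant-ph/0410229.
[6] R. Renner, Nature Physics **3**, 645 (2007).
[7] L. Ye, B. Bergh and N. Datta, arXiv:2609.40343.
[8] O. Fawzi, R. Kueng, D. Markham and A. Oufkir, arXiv:2401.16922.
[9] L. Zambrano, arXiv:2602.22057.
[10] J. Tang and Y. Polyanskiy, *Capacity of noisy permutation channels*, IEEE Trans. Inf. Theory **69** (2023).
[11] Y. Han and J. Niles-Weed, arXiv:2408.09341.
[12] W. Matthews, S. Wehner and A. Winter, Commun. Math. Phys. **291**, 813 (2009).
[13] S. Compton, G. Lugosi, J. Mourtada, J. Qian and N. Zhivotovskiy, arXiv:2602.16142.
[14] J. Ryll and P. Wojtaszczyk, Trans. Amer. Math. Soc. **276**, 107 (1983).
[15] W. Fulton and J. Harris, *Representation Theory* (Springer, 1991).
[16] J. Bennett, A. Carbery, M. Christ and T. Tao, Geom. Funct. Anal. **17**, 1343 (2008).
[17] R. D. Gill and S. Massar, Phys. Rev. A **61**, 042312 (2000).

---

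# Supplemental Information

Section 1 proves Theorems 1 and 2. Section 2 proves Theorem 3 and Corollary 1. Section 3 explains two features of the statements that cannot be removed.

## 1. Statements and Proofs

We write $\phi^m$ for $\phi^{\otimes m}$. Volumes and integrals refer to the unitarily invariant probability measure on the pure states of $\mathcal H\otimes\mathcal K$. A *ball* is a closed ball in the metric $P$. A *cell* is a set
$$\mathcal C(\phi,s)=\{\psi:\Delta(\phi,\psi)\le s\}.$$
We use three standard facts.

- A ball of radius $\rho\le1$ has volume $\rho^{2D}$.
- The projector onto $\mathrm{Sym}^N(\mathcal H\otimes\mathcal K)$ equals $c_N\int|\phi^N\rangle\langle\phi^N|\,d\phi$.
- Since $c_N/N^D=\prod_{j=1}^D(1/j+1/N)$, we have $N^D/D!\le c_N\le d^2N^D$.

The first lemma is Schur's test, applied to the expansion in i.i.d. vectors familiar from de Finetti theorems [6].

**Lemma 1.** *Suppose that $\varepsilon_{\rm iid}\le\varepsilon$ with $0<\varepsilon\le1$, and that $|\langle\phi^N|\Phi|\psi^N\rangle|\le e^{-h(\phi,\psi)}$ for all $\phi,\psi$. Then*
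$$\varepsilon_{\rm all}\le\varepsilon\,c_N\sup_\phi\int_0^\infty e^{-s}\,\mathrm{vol}\{\psi:h(\phi,\psi)\le s+\ln\tfrac1\varepsilon\}\,ds .$$
*One may always take $h=\Delta$. For ordinary tests one may take $h=\Delta+k(1-f)$, where $f=\max_U|\langle\phi|U\otimes\mathbf 1|\psi\rangle|$ and $U$ ranges over the unitaries on $\mathcal H$.*

*Proof.* For a source $\Psi$, let $g(\phi)=\langle\phi^N|\Psi\rangle$. Then $\Psi=c_N\int g(\phi)\phi^Nd\phi$ and $c_N\int|g|^2=1$. The inequality $2|g(\phi)g(\psi)|\le|g(\phi)|^2+|g(\psi)|^2$ gives
$$\langle\Psi|\Phi|\Psi\rangle\le c_N\sup_\phi\int|\langle\phi^N|\Phi|\psi^N\rangle|\,d\psi .$$
Since $\Phi\ge0$, the integrand is at most $\varepsilon$ by Cauchy–Schwarz. The first claim follows from
$$\int\min(\varepsilon,e^{-h})\,d\psi=\int_0^\varepsilon\mathrm{vol}\{e^{-h}\ge u\}\,du$$
on substituting $u=\varepsilon e^{-s}$.

Next, $\sum_x|\langle\phi^n|B_x|\psi^n\rangle|=\prod_iG_i\le e^{-\Delta}$, and $|\langle\phi^k|T_x|\psi^k\rangle|\le1$. For ordinary tests the last quantity is at most
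$$\big\|\mathrm{tr}_{\mathcal K}|\psi\rangle\langle\phi|\big\|_1^k=f^k\le e^{-k(1-f)}.\qquad\square$$

The next lemma compares cells of different sizes, with constants independent of the measurement. A classical counterpart is the bound on the local Hellinger entropy of mixtures in [13].

**Lemma 2.** *Let $m=d^4-1$.*

*(i) $\sqrt\Delta$ satisfies the triangle inequality, and $\sqrt\Delta\le\sqrt n\,P$.*

*(ii) For $0<s\le s'$, each cell $\mathcal C(\phi,s')$ is covered by at most $(25s'/s)^m$ cells $\mathcal C(\cdot,s)$.*

*(iii) For $s\ge1$, each cell $\mathcal C(\phi,s)$ is covered by at most $\nu(100s)^m$ balls of radius $1/\sqrt n$.*

*(iv) For $0<\eta\le1$, some cell $\mathcal C(\phi_0,\eta)$ has volume at least $\nu(\eta/100)^m(\eta/4n)^D$.*

*Proof.* (i) Consider the channel $\mathcal L(\omega)=\bigoplus_yE_y^{1/2}\omega E_y^{1/2}$. Extend $\Delta$ to mixed states on $\mathcal H\otimes\mathcal K$ by
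$$\Delta(\omega,\omega')=n\big(1-F(\mathcal L\omega,\mathcal L\omega')\big),\qquad F(\sigma,\sigma')=\|\sqrt\sigma\sqrt{\sigma'}\|_1 .$$
For pure states this fidelity is $\sum_y|\langle\phi|E_y|\psi\rangle|$, so the two definitions agree. The triangle inequality is that of the Bures metric. Moreover $\Delta\le n(1-|\langle\phi|\psi\rangle|)\le nP^2$.

(ii) Let $b(\omega,s)$ be the set of density operators $\omega'$ with $\Delta(\omega,\omega')\le s$. Write $|b|$ for its $m$-dimensional Lebesgue measure. The function $\Delta(\omega,\cdot)$ is convex, bounded, and zero at $\omega$. Contracting towards $\omega$ therefore gives
$$0<|b(\omega,\lambda s)|\le\lambda^m|b(\omega,s)|\qquad(\lambda\ge1).$$

Suppose that $\phi_1,\dots,\phi_J\in\mathcal C(\phi,s')$ have pairwise $\Delta>s$. By the triangle inequality the sets $b(\phi_j,s/4)$ are disjoint, and
$$b(\phi_j,s/4)\subset b(\phi,9s'/4)\subset b(\phi_j,25s'/4).$$
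Each of the disjoint sets thus fills at least a fraction $(25s'/s)^{-m}$ of the middle set. Hence $J\le(25s'/s)^m$, and a maximal such family gives the cover.

(iii) Cover by cells $\mathcal C(\cdot,1/4)$. Within each of them $\Delta\le1$. A maximal subset with pairwise $P>1/\sqrt n$ therefore has at most $\nu$ members.

(iv) Take $\nu$ states as in the definition of $\nu$. By (ii), some cell $\mathcal C(\phi_0,\eta/4)$ contains at least $\nu(\eta/100)^m$ of them. The balls of radius $\sqrt{\eta/4n}$ around these states are disjoint. By (i) they lie in $\mathcal C(\phi_0,\eta)$. $\square$

**Lemma 3.** *Let $R,\rho>0$. A subset of an orbit $\{(U\otimes\mathbf 1)\phi\}$ with $P$-diameter at most $R$ is covered by at most $(1+28R/\rho)^D$ balls of radius $\rho$.*

*Proof.* Fix a member $\phi_0$ of the subset. Any other member is $U\phi_0$, where we choose the phase so that $\langle\phi_0|U|\phi_0\rangle\ge0$. Then $\|(U-\mathbf 1)\phi_0\|\le\sqrt2R$.

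Write $U=e^{iA}$ with $\|A\|\le\pi$. Since $|e^{i\theta}-1|\ge2|\theta|/\pi$ on $[-\pi,\pi]$, we have $\|A\phi_0\|\le\pi R$. Define a norm on Hermitian matrices by
$$|A|_*=\|A\phi_0\|+\pi R\|A\|.$$
All the generators just chosen satisfy $|A|_*\le14R$.

Let $A'$ be one of these generators, and let $A$ be any Hermitian matrix. Duhamel's formula and $\|(e^{iuA'}-\mathbf 1)\phi_0\|\le\|A'\phi_0\|\le\pi R$ give
$$\|(e^{iA}-e^{iA'})\phi_0\|\le\int_0^1\|(A-A')e^{iuA'}\phi_0\|\,du\le|A-A'|_* .$$
Adding a multiple of $\mathbf 1$ to $A$ changes only a phase. Thus $P(e^{iA}\phi_0,e^{iA'}\phi_0)$ is at most the quotient norm of $A-A'$ modulo $\mathbb R\mathbf 1$.

The quotient space has dimension $D$. By volume comparison, any subset of its ball of radius $14R$ contains a $\rho$-net of the stated size. $\square$

*Proof of Theorem 1.* By Lemma 1 it suffices to show, for $s\ge1$, that
$$c_N\,\mathrm{vol}\{\psi:h(\phi,\psi)\le s\}\le C\nu(N/n)^as^{m+D}.\tag{3}$$
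For $h=\Delta$, Lemma 2(iii) bounds the left side by $d^2N^D\nu(100s)^mn^{-D}$. This settles extended tests. It also settles ordinary tests with $k\le n$, because then $N/n\le2$.

Now take ordinary tests with $k>n$ and $h=\Delta+k(1-f)$. If $h\le s$, then $\psi$ lies in one of the balls of Lemma 2(iii). It also lies within distance $\rho=\sqrt{2s/k}$ of the orbit of $\phi$, since $1-f^2\le2s/k$.

The orbit points within distance $\rho$ of one such ball form a set of diameter at most
$$R=2/\sqrt n+2\rho\le4\rho\sqrt{k/n}.$$
By Lemma 3, the set $\{h\le s\}$ is covered by $C\nu s^m(k/n)^{D/2}$ balls of radius $2\rho$. Each has volume at most $(8s/k)^D$. Since $c_N\le d^2(2k)^D$, this proves (3). $\square$

*Proof of Theorem 2(a).* We superpose well-separated i.i.d. vectors, as is done in constructions of Ryll–Wojtaszczyk polynomials [14].

Let $\eta=1/600$ and take the cell $\mathcal C(\phi_0,\eta)$ of Lemma 2(iv). Choose in it a maximal family $\phi_1,\dots,\phi_J$ with pairwise $P>q/\sqrt k$, where $q=q(d)$ is so large that
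$$\sum_{l\ge1}(2l+3)^{2D}e^{-l^2q^2/2}\le\tfrac12 .$$
The balls of radius $q/\sqrt k$ around these states cover the cell. As $k\ge N/2$, it follows that $J\ge c\,\nu(N/n)^D$.

By volume comparison, any ball of radius $(l+1)q/\sqrt k$ contains at most $(2l+3)^{2D}$ of the $\phi_j$. (If $q\ge\sqrt k$, then $J=1$.) Together with $|\langle\phi|\psi\rangle|^k\le e^{-kP^2/2}$, this gives
$$\sum_j|\langle\phi|\phi_j\rangle|^k\le3^{2D}+\tfrac12\quad\text{for all }\phi,\qquad\sum_{j\ne i}|\langle\phi_i|\phi_j\rangle|^k\le\tfrac12 .\tag{4}$$
In particular, the Gram matrices of $(\phi_j^k)_j$ and $(\phi_j^N)_j$ have their eigenvalues in $[\frac12,\frac32]$.

Put $u_{x,j}=B_x^{1/2}\phi_j^n$, also for $j=0$. Let $z_{x,j}$ be the phase of $\langle u_{x,0}|u_{x,j}\rangle$, taken to be one if this number vanishes. Then
$$\sum_x\|u_{x,j}-z_{x,j}u_{x,0}\|^2=2-2\prod_iG_i(\phi_0,\phi_j)\le2\Delta(\phi_0,\phi_j)\le2\eta .\tag{5}$$
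Let $T_x$ be the projector onto $\xi_x=\sum_{j=1}^Jz_{x,j}\phi_j^k$. Since $\|\xi_x\|^2\ge J/2$, the first inequality in (4) gives $\langle\phi^k|T_x|\phi^k\rangle\le C/J$, as required.

As the source, take the normalization of $\Psi=\sum_{j=1}^J\phi_j^N$. Here $\|\Psi\|^2\ge J/2$, and
$$(B_x^{1/2}\otimes\mathbf 1)\Psi=u_{x,0}\otimes\xi_x+\sum_j(u_{x,j}-z_{x,j}u_{x,0})\otimes\phi_j^k .$$
The operator $\mathbf 1-T_x$ annihilates the first term. By (5) and the bound on the Gram matrix, the probability of passing the test is at most
$$\frac{\frac32\cdot2\eta J}{J/2}=6\eta=0.01.\qquad\square$$

*Proof of Theorem 2(b).* Group the $n$ systems according to their POVM. Let the $k$ remaining systems form one more group, measured with the pooled POVM merged to $r$ outcomes. Let $t$ be the list of outcome counts in all groups, which has at most $2r$ entries. Let $\Pi_t$ be the corresponding effect on all $N$ systems.

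Declaring failure when the counts equal $t$ defines ordinary tests with $\Phi=\Pi_t$. For these tests $\varepsilon_{\rm all}=\|Q_t\|$, where $Q_t$ is the compression of $\Pi_t$ to the symmetric subspace. We show that some $t$ has the stated properties.

Take the cell $\mathcal C(\phi_0,1/8)$ of Lemma 2(iv), and put $p(t)=\langle\phi_0^N|\Pi_t|\phi_0^N\rangle$. Let $\bar t_y$ be the mean counts under $p$. Call $t$ *typical* if $p(t)>0$ and
$$\chi^2(t)=\sum_{y:\,\bar t_y>0}\frac{(t_y-\bar t_y)^2}{\bar t_y}\le8r.$$
The mean of $\chi^2$ is at most $2r$, so the atypical lists have probability at most $1/4$.

Let $\psi$ lie in the cell. All outcome sequences with the same counts contribute equally to $\langle\psi^N|\Pi_t|\phi_0^N\rangle$. Hence
$$\sum_t|\langle\psi^N|\Pi_t|\phi_0^N\rangle|=(1-\Delta/n)^k\prod_iG_i\ge1-2\Delta\ge\tfrac34 .$$
By Cauchy–Schwarz the atypical lists contribute at most $1/2$. A second application of Cauchy–Schwarz gives
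$$\sum_{t\text{ typical}}\frac{|\langle\psi^N|\Pi_t|\phi_0^N\rangle|^2}{p(t)}\ge\frac1{16}.\tag{6}$$
On the other hand,
$$c_N\int|\langle\psi^N|\Pi_t|\phi_0^N\rangle|^2d\psi=\langle\phi_0^N|Q_t^2|\phi_0^N\rangle\le\|Q_t\|\,p(t).$$
Integrating (6) over the cell therefore yields $\sum_{t\text{ typical}}\|Q_t\|\ge c\nu$. So some typical $t$ satisfies $\|Q_t\|\ge c\nu\,p(t)$.

Let $p^*(t)$ be the probability of $t$ when the outcomes in each group are drawn independently according to their relative frequencies in $t$. These frequencies maximize the multinomial likelihood, so $p(t)\le\varepsilon_{\rm iid}\le p^*(t)$. The method of types gives $p^*(t)\ge(N+1)^{-2r}$. Finally, relative entropy is at most the $\chi^2$-divergence, so
$$p^*(t)\le e^{\chi^2(t)}p(t)\le e^{8r}p(t).$$
Both claims follow. $\square$

*Proof of Theorem 2(c).* Let $X_1,\dots,X_D$ be an orthonormal basis of the traceless Hermitian matrices. On $l$ systems consider the Casimir operator $Z_l=\sum_{a}\big(\sum_{i\le l}X_a^{(i)}\big)^2$. On the Schur–Weyl component with Young diagram $\lambda$ it takes the value [15]
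$$\sum_i(\lambda_i-l/d)^2+\sum_{i<j}(\lambda_i-\lambda_j).$$

Prepare $\lfloor N/d\rfloor$ copies of the antisymmetric state of $d$ systems. Put the leftover systems in any state, and permute at random. The collective operators $\sum_iX_a^{(i)}$ annihilate the antisymmetric states. Since fewer than $d$ systems are left over, $\langle Z_N\rangle\le2d^2$.

By permutation invariance, $\langle Z_l\rangle=lD/d+l(l-1)\gamma$ for some $\gamma$ independent of $l$. Eliminating $\gamma$ gives
$$\langle Z_k\rangle=\frac Dd\,\frac{kn}{N-1}+\frac{k(k-1)}{N(N-1)}\langle Z_N\rangle\le3d^2n .$$
Let $T$ project onto the components of $\mathcal H^{\otimes k}$ with $\sum_i(\lambda_i-k/d)^2\le300d^2n$. Markov's inequality shows that $\varepsilon_{\rm all}\ge0.99$.

To bound $\varepsilon_{\rm iid}$ we may assume $k\ge35d^2n$, since otherwise the claim is trivial for large $C$. There are at most $Cn^{(d-1)/2}$ selected diagrams. Each has $\lambda_i\ge k/2d$ and $|\ell_i-\ell_j|\le C\sqrt n$, where $\ell_i=\lambda_i+d-i$.

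Put $W=\prod_{i<j}(\ell_i-\ell_j)$. The representations of $S_k$ and $U(d)$ labelled by $\lambda$ have dimensions $k!\,W/\prod_i\ell_i!$ and at most $W$, respectively [15]. If $\sigma$ has eigenvalues $p_1\ge\dots\ge p_d$, the largest eigenvalue of $\sigma^{\otimes k}$ on the component is $\prod_ip_i^{\lambda_i}\le\prod_i(\lambda_i/k)^{\lambda_i}$. The probability of $\lambda$ is thus at most
$$\frac{W^2}{\prod_i\lambda_i^{d-i}}\cdot\frac{k!}{\prod_i\lambda_i!}\prod_i(\lambda_i/k)^{\lambda_i}\le C\Big(\frac nk\Big)^{d(d-1)/2}k^{-(d-1)/2},$$
by Stirling's formula. Summing over the selected diagrams gives $\varepsilon_{\rm iid}\le C(n/k)^{D/2}$. Since $k\ge N/2$, the claim follows. $\square$

## 2. Particular Measurements

We use the geometric Brascamp–Lieb inequality of Ball and Barthe (see [16]) in its Gaussian form. Let $V_j$ be finitely many linear maps between Euclidean spaces, and let $w_j>0$. Suppose that $V_jV_j^\dagger=\mathbf 1$ and $\sum_jw_jV_j^\dagger V_j=\mathbf 1$. Then, for a centered isotropic Gaussian vector $g$ and measurable functions $f_j\ge0$,
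$$\mathbb E\prod_jf_j(V_jg)^{w_j}\le\prod_j\big(\mathbb E f_j(V_jg)\big)^{w_j}.\tag{7}$$
In our application the weights sum to $d$, although $g$ has $d^2$ complex components. The same trace identity underlies the Gill–Massar bound on Fisher information [17].

*Proof of Theorem 3(a).* Refine the pooled POVM into elements $w_j|b_j\rangle\langle b_j|$ with unit vectors $b_j$. The maps $V_j=\langle b_j|\otimes\mathbf 1_{\mathcal K}$ satisfy the hypotheses of (7), and $\sum_jw_j=d$. Fix $\phi$ and put $a_j=\|V_j\phi\|\le1$, so that $\sum_jw_ja_j^2=1$.

For a standard complex Gaussian number $\zeta$ and $a\ge0$,
$$\mathbb E\,e^{2a|\zeta|}=e^{a^2}\int_0^\infty2u\,e^{-(u-a)^2}du\le e^{a^2}(1+4a).$$
Let $g$ be a standard complex Gaussian vector in $\mathcal H\otimes\mathcal K$, and let $t=\sqrt n$. The triangle inequality and (7), with $f_j(v)=e^{2t|\langle V_j\phi|v\rangle|}$, give
$$\mathbb E\exp\Big(2t\sum_y|\langle\phi|E_y|g\rangle|\Big)\le\prod_j\big[e^{t^2a_j^2}(1+4t)\big]^{w_j}=e^{t^2}(1+4t)^d.\tag{8}$$

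Write $g=u\psi$, where $\psi$ is a uniformly distributed unit vector. The length $u$ is independent of $\psi$ and has density $2u^{2D+1}e^{-u^2}/D!$. For $\psi\in\mathcal C(\phi,9/4)$ and $t\le u\le t+1$,
$$2tu(1-\Delta/n)-u^2\ge t^2-(u-t)^2-\frac{9u}{2t}\ge t^2-10.$$
The left side of (8) is therefore at least $c\,t^{2D+1}e^{t^2}\,\mathrm{vol}\,\mathcal C(\phi,9/4)$. Hence
$$\mathrm{vol}\,\mathcal C(\phi,9/4)\le Cn^{(d-1)/2-D}.$$

Now take $\nu$ states as in the definition of $\nu$, and let $\phi$ be one of them. The balls of radius $1/(2\sqrt n)$ around them are disjoint and lie in $\mathcal C(\phi,9/4)$. This proves the upper bound.

For a basis measurement, fix a unit vector $\chi\in\mathcal K$. The states $d^{-1/2}\sum_je^{i\theta_j}|j\rangle\otimes\chi$ have pairwise $\Delta=0$. They form a smooth torus of dimension $d-1$, which contains $cn^{(d-1)/2}$ points with pairwise $P>1/\sqrt n$. $\square$

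**Lemma 4.** *Let $X=|\phi\rangle\langle\phi|-|\psi\rangle\langle\psi|$, and let $Y$ be a Hermitian operator on $\mathcal K$ with $\|Y\|\le1$. Then*
$$\sum_y|\mathrm{tr}[(E_y\otimes Y)X]|\le\sqrt{8\Delta/n}.\tag{9}$$
*Consequently, (2) implies $\Delta\ge\alpha^2nP^2/(4d^2)$.*

*Proof.* For suitable phases $z_y$, the unit vectors
$$\sum_y|y\rangle\otimes E_y^{1/2}\phi\qquad\text{and}\qquad\sum_yz_y|y\rangle\otimes E_y^{1/2}\psi$$
have overlap $1-\Delta/n$. Their projectors thus differ by at most $\sqrt{8\Delta/n}$ in trace norm. Evaluating the observable $\sum_y\pm|y\rangle\langle y|\otimes\mathbf 1\otimes Y$ with the appropriate signs gives (9).

By (2), the left side of (9) is at least $\alpha\|\mathrm{tr}_{\mathcal K}[(\mathbf 1\otimes Y)X]\|_2$. Square this, and sum over an orthonormal basis of $d^2$ Hermitian operators $Y$. The result is $\alpha^2\|X\|_2^2\le8d^2\Delta/n$. Since $\|X\|_2^2=2P^2$, the claim follows. $\square$

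*Proof of Theorem 3(b).* By Lemma 4, states with pairwise $\Delta\le1$ lie in a ball of radius $2d/(\alpha\sqrt n)$. If their pairwise distances exceed $1/\sqrt n$, the balls of radius $1/(2\sqrt n)$ around them are disjoint. Comparing volumes gives the bound. $\square$

*Proof of Corollary 1.* For an adaptive measurement, $G_i$ depends on $x_1,\dots,x_{i-1}$. Induction on $n$, followed by Lemma 4 along each outcome sequence, gives
$$\sum_x|\langle\phi^n|B_x|\psi^n\rangle|\le\max_x\prod_iG_i\le e^{-h},\qquad h=\frac{\alpha^2nP^2}{4d^2}.$$
Here $\mathrm{vol}\{h\le s\}\le(4d^2s/\alpha^2n)^D$. Apply Lemma 1, using $c_N\le d^2N^D$ and, with $L=\ln\frac1\varepsilon$,
$$\int_0^\infty e^{-s}(L+s)^Dds=\sum_j\binom Djj!\,L^{D-j}\le(L+D)^D.\qquad\square$$

*Proof of Theorem 3(c).* In this proof constants depend on the POVM.

Suppose that some element is at least $\beta\mathbf 1$ with $\beta>0$. Splitting off $\beta\mathbf 1$ and applying Cauchy–Schwarz to the rest gives $G_i\le\beta|\langle\phi|\psi\rangle|+1-\beta$. Hence $\Delta\ge\beta nP^2/2$, and $\nu$ is bounded as in part (b).

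Now let all nonzero elements have rank one. If their Bloch vectors span three dimensions, part (b) applies. If they span one, $\Delta$ is that of a basis measurement and part (a) applies. In the remaining case, choose coordinates in which the elements are real matrices and none of them annihilates $|0\rangle$. They then span the same space as $\mathbf 1,\sigma_x,\sigma_z$.

For the lower bound, consider
$$\phi_\tau=(\cos\tau|0\rangle+i\sin\tau|1\rangle)\otimes\chi .$$
Because the elements are real, the outcome probabilities satisfy $p_y(\tau)=p_y(0)+O(\tau^2)$, with $p_y(0)>0$. Because they have rank one,
$$\Delta(\phi_\tau,\phi_{\tau'})=\frac n2\sum_y\Big(\sqrt{p_y(\tau)}-\sqrt{p_y(\tau')}\Big)^2=O\big(n(\tau^4+\tau'^4)\big).$$
Also $P(\phi_\tau,\phi_{\tau'})=|\sin(\tau-\tau')|$. Letting $\tau$ run through the multiples of $2/\sqrt n$ in $[0,cn^{-1/4}]$, with $c$ small, shows that $\nu=\Omega(n^{1/4})$.

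For the upper bound, put $\delta=1/\sqrt n$. In the eigenbasis of $\sigma_y$, write $\phi=|+\rangle\otimes v+|-\rangle\otimes w$, and define
$$S=vv^\dagger+ww^\dagger,\qquad M=vw^\dagger,\qquad s=\|v\|^2.$$
Both $\mathbf 1$ and $|-\rangle\langle+|$ lie in the complex span of the POVM. By (9), the matrices $S$ and $M$ therefore vary by only $O(\delta)$ on any set with pairwise $\Delta\le1$.

By the symmetry between $v$ and $w$, it suffices to count the members of such a set with $s\ge\frac12$. Since
$$(s-\tfrac12)^2=\tfrac14-\|M\|_2^2,$$
their values of $s$ lie in an interval of length $O(\sqrt\delta)$. Furthermore, $ww^\dagger=M^\dagger M/s$ and $vv^\dagger=S-M^\dagger M/s$. So $|\phi\rangle\langle\phi|$ is a Lipschitz function of $(S,M,s)$.

Cut the interval into $O(\delta^{-1/2})$ pieces of length $\delta$. The states belonging to one piece have $P$-diameter $O(\delta)$, so only $O(1)$ of them can have pairwise $P>\delta$. Thus $\nu=O(\delta^{-1/2})=O(n^{1/4})$. $\square$

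## 3. Remarks

A logarithm in Theorem 1 and Corollary 1 is unavoidable. Let $k=0$, let $n$ be even, and measure each qubit along an axis chosen uniformly from $x,y,z$. Declare failure if all axes are $z$ and exactly half of the results are "up". The balanced Dicke state fails with probability $3^{-n}$, whereas $\varepsilon_{\rm iid}=6^{-n}\binom n{n/2}$. The ratio is at least $c\sqrt{\ln(1/\varepsilon_{\rm iid})}$, although $\nu$ is bounded.

The maximum over i.i.d. sources in our hypotheses cannot be replaced by their average, which is what enters the proof of (1) in [1]. For the test $T_x=|\phi_0^k\rangle\langle\phi_0^k|$, the average failure probability is $1/c_k$, while the i.i.d. source $\phi_0^N$ fails with certainty. The factor in [1] thus serves to remove both the prior and the assumption of independence. The results above concern the price of removing independence.
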